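\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\safe}{\mathtt{safe}}
\newcommand{\Sound}{\mathtt{Sound}}
\newcommand{\Chance}{\mathtt{Chance}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\title{When should Eve stop playing at random?\\[1ex]
\large Positive general strategies with two memory states\\
in finite concurrent safety games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent safety game, Eve tries to keep a token away from bad vertices
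while Adam, who moves at the same time, tries to reach one. Suppose that the
game is finite and that some strategy of Eve succeeds with positive probability
against every strategy of Adam. A theorem of Cristau, David, and Horn says that
two memory states are then enough, provided that the memory is private and
randomised.

We give a short, self-contained proof. The earlier argument ranks the vertices
by the nested fix-point algorithm for almost-sure reachability, and depends on
the correctness of that algorithm. We rank them by Eve's chances against a
single strategy of Adam: his best one among the memoryless strategies with
uniform probabilities. It then suffices for Eve to play at random for a random
number of rounds, and positionally afterwards.
\end{abstract}

\bigskip

\textit{``If it be not now, yet it will come: the readiness is all.''}

\hfill Hamlet

\hfill William Shakespeare

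\section{Introduction}

Concurrent games describe a controller (Eve) and an environment (Adam) who
choose their actions simultaneously. When Eve has to avoid a set of bad
vertices, a modest request is that her strategy be \emph{positive}: no strategy
of Adam should defeat it with probability one. De~Alfaro, Henzinger, and
Kupferman showed that even this may take infinite memory if only her actions
are randomised~\cite{dAHK}. Cristau, David, and Horn considered \emph{general}
strategies, whose memory is randomised too, and found that two memory states
suffice in every finite game~\cite{CDH}.

Their proof is a sketch, which starts from a ranking of the vertices extracted
from~\cite{dAHK}. Written in full, it has four parts. One defines the nested
fix-point for almost-sure reachability, reads ranks and actions off its stages,
proves that Adam wins almost-surely from the vertices which survive all the
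stages, and finally follows Eve's progress through the ranks. Related results
rest on similar foundations. Bertrand, Genest, and Gimbert solve a sequence of
auxiliary games to get finite-memory positive strategies under partial
observation~\cite{BGG}. Asadi, Brice, and Henzinger recently studied a
quantitative extension, using one private coin per vertex, and they too call on
the classical analysis of reachability games~\cite{ABH}.

In this paper, we replace the four parts by two extremal choices. First, we take
the best strategy for Adam in a finite family, and call Eve's chances against it
the \emph{height} of a vertex. Every vertex from which she has a positive
strategy has positive height by definition, so there is no algorithm to set up
and no almost-sure strategy to verify. Second, given any strategy of Adam, we
take a highest vertex that it lets Eve reach safely. From there on, a fixed
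positional strategy wins surely, so there is no induction on ranks.

Several ingredients are borrowed. The two memory states, their names, and the
shape of the local property in Lemma~\ref{lemma:level} come from~\cite{CDH},
following~\cite{dAHK}. Playing at random and then switching for good is a device
of~\cite[Proposition~3]{BGG}; see also~\cite{GS}. The proof of
Lemma~\ref{lemma:level} is one step of strategy improvement, in the tradition of
Hoffman and Karp~\cite{HK}; Chatterjee, de~Alfaro, and Henzinger use that method,
and finite families of memoryless strategies, to approximate the values of
concurrent games~\cite{CdAH}. What is new, to our knowledge, is the use of the
height as a ranking and the resulting proof. It relies on none of the results
just cited.

Section~\ref{section:definitions} fixes the vocabulary.
Section~\ref{section:heights} defines the height and proves our only lemma.
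Section~\ref{section:memory} derives the theorem, and
Section~\ref{section:discussion} lists some by-products and a limitation of the
method.

\section{Definitions}
\label{section:definitions}

\subsubsection*{Arenas and plays}

We write $\D(S)$ for the probability distributions on a finite set $S$. A
\emph{finite concurrent safety game} consists of finite non-empty sets $\V$ of
vertices, $\X$ of actions for Eve, and $\Y$ of actions for Adam, a transition
function $\delta : \V \times \X \times \Y \to \D(\V)$, and a set
$\B \subseteq \V$ of \emph{bad} vertices. We write $q \step{x,y} r$ when
$\delta(q,x,y)(r) > 0$.

A \emph{play} is an infinite sequence $q_0 x_0 y_0 q_1 \ldots$ with
$q_i \step{x_i,y_i} q_{i+1}$ for all $i$. Its prefix ending with $q_n$ is a
\emph{history} of length $n$. A play or history is \emph{safe} if it contains no
bad vertex, and $\W$ is the set of safe plays.

\subsubsection*{Strategies and measures}

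A \emph{behavioural} strategy maps each history to a distribution on the
player's actions. Behavioural strategies $\sigma$ for Eve and $\tau$ for Adam
induce a measure $\Prob^{\sigma,\tau}_q$ on the plays from $q$: in each round,
the two actions are drawn independently, and $\delta$ gives the next vertex. A
history is \emph{consistent with $\tau$} if $\tau$ gives positive probability to
each of Adam's actions at the point where it is played. This puts no constraint
on Eve's actions.

A \emph{general} strategy secretly draws a behavioural strategy before the play,
and $\Prob^{\sigma,\tau}_q$ is averaged over the draw. A general strategy
\emph{with memory $M$} is described by a random initial state in $M$, a
randomised update applied after each round, and a randomised choice of action.
The last two depend only on the memory state and the player's current
observation. The opponent does not see the memory.

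\subsubsection*{Winning criteria}

A strategy $\sigma$ for Eve is \emph{positive} from $q$ if
$\Prob^{\sigma,\tau}_q(\W) > 0$ for every strategy $\tau$ for Adam. Her
\emph{positive region} consists of the vertices from which she has such a
strategy. The \emph{value of $\tau$} at $q$ is
\[
  v_\tau(q) = \sup_\sigma \Prob^{\sigma,\tau}_q(\W).
\]
By averaging, it is enough to consider behavioural $\tau$ in the first
definition, and behavioural $\sigma$ in the supremum.

\section{Uniform strategies and heights}
\label{section:heights}

The value of the game is of no use for ranking the positive region. Consider the
snowball game of~\cite{KS}, shown in Figure~\ref{figure:snowball}. If Adam runs
with probability $\varepsilon$ in each round, Eve's chances from $s$ are
$\varepsilon$. So $s$ has value $0$, like the bad vertex, although we shall see
that it lies in her positive region.

\begin{figure}[ht]
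\[
\begin{array}{c|cc}
  s & \mathtt{hide} & \mathtt{run} \\ \hline
  \mathtt{wait}  & s       & \otimes \\
  \mathtt{throw} & \otimes & \circledcirc
\end{array}
\]
\caption{Moves from $s$ in the snowball game. Eve picks the row and Adam the
column. The other two vertices are sinks, and only $\otimes$ is bad.}
\label{figure:snowball}
\end{figure}

The remedy is to deny Adam arbitrarily small probabilities. Call a strategy for
Adam \emph{uniform} if it assigns a non-empty set of actions to each vertex, and
plays uniformly in that set at each visit. There are finitely many uniform
strategies, so we can choose a best one.

\begin{definition}
Fix a uniform strategy $\tau^*$ which minimises $\sum_{q \in \V} v_\tau(q)$
among all uniform strategies $\tau$. The \emph{height} of a vertex $q$ is
$u(q) = v_{\tau^*}(q)$. An action $y \in \Y$ is \emph{cautious} at $q$ if it
cannot lead higher: for all $x$ and $r$, $q \step{x,y} r$ implies
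$u(r) \le u(q)$.
\end{definition}

Bad vertices have height $0$. Vertices of the positive region have positive
height, since a positive strategy has in particular a chance against $\tau^*$.

In the snowball game, Eve surely beats an Adam who always hides or always runs,
but wins only half of the time if he tosses a fair coin. The heights of
$\otimes$, $s$, and $\circledcirc$ are thus $0$, $\frac12$, and $1$. The only
cautious action at $s$ is $\mathtt{hide}$, and against it $\mathtt{wait}$
preserves the height. Eve has such an action in every game:

\begin{lemma}
\label{lemma:level}
For each vertex $q$, there is an action $\safe_q \in \X$ such that, whenever $y$
is cautious at $q$ and $q \step{\safe_q,\,y} r$, we have $u(r) = u(q)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of cautious actions at $q$. If $A$ is empty, any action will
do. Otherwise, let $\tau$ be the uniform strategy which uses $A$ at $q$ and
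agrees with $\tau^*$ elsewhere, and let $c = v_\tau(q) - u(q)$. We claim that
\begin{equation}
\label{equation:gain}
  v_\tau(r) \le u(r) + \max(c,0) \qquad \text{for all } r \in \V.
\end{equation}
Let Eve play a behavioural strategy $\sigma$ from $r$. Let $\alpha$ be the
probability that the play is safe and never visits $q$, and $\beta$ the
probability that it reaches $q$ with no earlier bad vertex. These numbers are
the same against $\tau$ and $\tau^*$. Conditioning on the history up to the first
visit to $q$ gives $\Prob^{\sigma,\tau}_r(\W) \le \alpha + \beta\, v_\tau(q)$.
Against $\tau^*$, Eve may follow $\sigma$ until that visit and then start afresh
with any strategy, so $u(r) \ge \alpha + \beta\, u(q)$. Hence
$\Prob^{\sigma,\tau}_r(\W) \le u(r) + \beta c$, which
proves~\eqref{equation:gain}.

If $c$ were negative, we would have $v_\tau \le u$, strictly at $q$,
contradicting the choice of $\tau^*$. So $c \ge 0$ and $v_\tau \le u + c$. Now
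let $p_x = \frac{1}{|A|} \sum_{y \in A} \delta(q,x,y)$ be the distribution of the
next vertex when Eve plays $x$ at $q$ against $\tau$. Conditioning on the first
round gives
\[
  u(q) + c \;=\; v_\tau(q)
  \;\le\; \max_{x \in \X} \sum_{r} p_x(r)\, v_\tau(r)
  \;\le\; \max_{x \in \X} \sum_{r} p_x(r)\, u(r) + c .
\]
For some action $x$, the mean of $u$ under $p_x$ is therefore at least $u(q)$.
But $u \le u(q)$ on the support of $p_x$, because the actions in $A$ are
cautious. So $u = u(q)$ on this support, and we take $\safe_q = x$.
\end{proof}

\section{Two memory states}
\label{section:memory}

One memory state is not enough in the snowball game. If Eve throws with a fixed
positive probability, Adam hides forever; if she never throws, he runs. Suppose
instead that she plays at random up to a secret random round, and waits from
then on. If Adam never runs, she may have been waiting from the start. If he may
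run at some point, she may still be playing at random at that point. The same
plan works in general.

\begin{theorem}[Cristau, David, and Horn~\cite{CDH}]
\label{theorem:main}
Any finite concurrent safety game admits a general strategy for Eve with two
memory states which is positive from all the vertices of her positive region.
\end{theorem}

\begin{proof}
Eve uses the memory $\{\Chance, \Sound\}$ as follows:
\begin{itemize}
  \item a fair coin selects the initial state;
  \item at each update, $\Chance$ turns into $\Sound$ with probability
        $\frac12$, and $\Sound$ is never left;
  \item at a vertex $q$, she plays uniformly in $\X$ if the state is $\Chance$,
        and $\safe_q$ if it is $\Sound$.
\end{itemize}
We show that this strategy is positive from every vertex $q_0$ with
$u(q_0) > 0$. Fix a behavioural strategy $\tau$ for Adam, and let $H$ be the set
of safe histories from $q_0$ which are consistent with $\tau$. It contains the
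history $q_0$. As $\V$ is finite, the last vertices of the histories in $H$ have
a greatest height $m \ge u(q_0) > 0$. Call a history of $H$ a \emph{summit} if it
ends at height $m$.

Let $h$ be a summit ending in $q$, and let $y$ be an action with
$\tau(h)(y) > 0$. Then $y$ is cautious at $q$. Indeed, if $q \step{x,y} r$ with
$u(r) > m$, then $r$ is not bad, so $hxyr$ belongs to $H$, contradicting the
choice of $m$. By Lemma~\ref{lemma:level}, if Eve plays $\safe_q$ after $h$, the
next vertex has height $m$. In particular it is not bad, and the new history is
again a summit. Thus, if Eve is in the state $\Sound$ at a summit, all the later
histories are summits and the play is safe.

Finally, fix a summit $h$ and let $n$ be its length. With positive probability,
Eve spends exactly the first $n$ rounds in the state $\Chance$. Given this event,
which depends only on her memory coins, her first $n$ actions are uniform. So $h$
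occurs with positive probability, and she is then in the state $\Sound$ at a
summit.
\end{proof}

In the concurrent arenas of~\cite{CDH}, the players see the vertices but not
necessarily the actions, and the memory is updated at each observation. The
proof covers these conventions. Eve's strategy reads only the current vertex, it
is positive even if Adam sees all the actions, and any fixed positive number of
updates per round will do. Moreover, membership in the positive region was used
only against $\tau^*$, which also reads only the current vertex. One may even
define that region against pure strategies alone, since $\tau^*$ is a mixture of
them: draw in advance one action for each vertex and round.

\section{Discussion}
\label{section:discussion}

The proof shows that Eve's positive region is exactly $\{q \mid u(q) > 0\}$. From
any other vertex, $\tau^*$ reaches $\B$ almost-surely, by the definition of $u$.
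So, in a finite concurrent safety game, either Eve has a positive strategy or
Adam has a memoryless almost-sure one. This result of~\cite{dAHK} lies behind
the original argument, and here it comes as a consequence.

Other uses of the memory can be justified in the same way. Along a
\emph{shortest} summit, every vertex but the last has height less than $m$. Eve
may therefore redraw her memory state only when the height changes, which is the
rule of~\cite{CDH} with heights in place of ranks. She may also draw one of the
at most $|\V|$ heights at the start, play $\safe_q$ at the vertices $q$ of that
height, and play uniformly elsewhere. In both cases, she has a positive
probability of playing uniformly along the summit and using the actions
$\safe_q$ ever after. The second strategy trades random updates for more memory
states. To our knowledge, the possibility of such a trade is due to Main and
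Randour~\cite{MR}.

What the proof does not give is an efficient algorithm: $\tau^*$ is chosen among
exponentially many strategies, while the fix-point of~\cite{dAHK} is computed in
quadratic time. That algorithm remains the better way to construct Eve's
strategy, but it is not needed to see that two memory states suffice.

\end{document}
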